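\documentclass[10pt]{scrartcl}
\usepackage[a4paper, total={16cm, 24cm}]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,microtype,booktabs}
\usepackage[colorlinks]{hyperref}

\DeclareMathOperator{\D}{D}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\PF}{\mathrm{PF}}
\newcommand{\NW}{\mathrm{NW}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\zz}{\mathbf{z}}
\newcommand{\profile}{\vec{\sigma}}
\newcommand{\F}{\mathbb{F}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\renewcommand{\epsilon}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{The Price of Participation for \\ Proportional Fairness in Ranked Voting}
\author{Claude}
\date{Autonomous unpublished manuscript}

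\begin{document}
\maketitle

\begin{abstract}
A probabilistic voting rule turns rankings of $m$ alternatives into a lottery, or a division of a budget. Ebadian, Kahng, Peters, and Shah showed that rankings suffice to approximate proportional fairness, the Nash welfare, and the core within a factor of $O(\log m)$, whatever the underlying utilities. They asked whether such guarantees are compatible with the classical axioms of voting theory.

We show that they are incompatible with \emph{participation}, which says that no agent gains from abstaining under any utility function consistent with her ranking. Every rule on rankings that satisfies participation loses a factor of $m^{\Omega(1)}$ on all three measures. No further axiom is assumed. The exponent we obtain is small; for ex post efficient rules, we prove the explicit bound $\Omega(m^{1/8})$ for proportional fairness and the core. The obstacle is not an artifact of negligible gains. Under any $O(\log m)$-proportionally fair rule, there is an election in which an agent gains $1/\operatorname{polylog}(m)$ of her utility range by abstaining. In contrast, participation is known to cost nothing when agents report their utilities.

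On the positive side, we give a rule that satisfies participation and is $O(m^{1/3}\log^3 m)$-proportionally fair, which no strategyproof rule can match. We also show that $O(\log m)$ remains achievable if we only forbid abstentions that are improvements in the sense of stochastic dominance.
\end{abstract}

\section{Introduction}

We ask whether a voting rule can be fair to every group of agents without giving some agent a reason to stay at home. Our rules receive rankings of $m$ alternatives and return a probability distribution, which may also be read as a division of a public budget. Each agent evaluates distributions using a utility function that agrees with her ranking but is hidden from the rule.

\citet{EKPS24} introduced a quantitative theory of fairness for this setting. They proved that there is always a distribution that is $O(\log m)$-\emph{proportionally fair} for all consistent utilities at once. Such a distribution also approximates the Nash welfare and the core within $O(\log m)$, and all three bounds are tight. They found that strategyproof rules cannot be better than $\Omega(\sqrt m)$-proportionally fair, and they closed by asking whether quantitative guarantees can be reconciled with the axiomatic tradition.

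Strategyproofness is known to leave very few rules to choose from \citep{Gib77}. A more basic incentive requirement is \emph{participation}: casting a sincere ballot should never be worse than casting none. Its failure is called the \emph{no-show paradox} \citep{FB83}. There is good reason to expect participation to be cheap. All scoring rules satisfy it, it survives taking mixtures of rules, and it is free when utilities are known, because maximizing the Nash welfare gives both participation and exact proportional fairness. Moreover, approximate fairness constrains only a small part of the budget, so a rule could spend the rest on rewarding turnout.

\begin{table}[t]
\centering
\scalebox{0.92}{
\begin{tabular}{@{}lllll@{}}
\toprule
Ballots and requirement & \multicolumn{2}{l}{Lower bound} & \multicolumn{2}{l}{Upper bound} \\
\midrule
Utilities, participation & $1$ & & $1$ & [Nash welfare] \\
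Rankings, none & $\Omega(\log m)$ & [EKPS] & $O(\log m)$ & [EKPS] \\
Rankings, strategyproofness & $\Omega(\sqrt m)$ & [EKPS] & $O(\sqrt{m\log m})$ & [EKPS] \\
\midrule
Rankings, weak participation & $\Omega(\log m)$ & [EKPS] & $O(\log m)$ & [Thm.~\ref{thm:weak}] \\
Rankings, participation & $m^{\Omega(1)}$ & [Thm.~\ref{thm:main}] & $O(m^{1/3}\log^3 m)$ & [Thm.~\ref{thm:upper}] \\
\quad and ex post efficiency & $\Omega(m^{1/8})$ & [Thm.~\ref{thm:efficient}] & --- & \\
\bottomrule
\end{tabular}}
\caption{The best achievable proportional fairness. EKPS stands for \citet{EKPS24}. Theorem~\ref{thm:main} also covers the Nash welfare and the core, and Theorem~\ref{thm:efficient} also covers the core.}
\label{tbl:results}
\end{table}

Our main result shows that this expectation is wrong. Every rule on rankings that satisfies participation loses a factor of $m^{\Omega(1)}$ with respect to proportional fairness, the Nash welfare, and the core. Thus ranked ballots alone cost a logarithmic factor, participation alone costs nothing, and the two together cost a polynomial factor. We do not assume anonymity, neutrality, continuity, efficiency, or computational tractability. The exponent in this general bound is small and we have not optimized it. For rules that never select a Pareto-dominated alternative, a short explicit construction gives $\Omega(m^{1/8})$ for proportional fairness and the core.

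The general bound is robust. It holds even if agents may gain a small inverse-polynomial amount by abstaining. It holds for ballots with only three indifference classes, whereas with two classes the Nash welfare maximizer applies. It also extends to committee selection. Stable lotteries over committees, the main tool behind optimal utilitarian distortion, cannot be approximated within $m^{o(1)}$ for all committee sizes by rules that satisfy participation for additive utilities.

The proof rests on a conflict over information. A group of agents shares a compromise alternative, which is the only economical way to serve them. Among the agents who take an interest in the same issue, this compromise is indistinguishable from many decoys, so it receives little probability. Only the remaining agents reveal that the decoys are a waste of money, and those agents put the compromise in the bottom part of their rankings. Fairness requires the rule to act on what they reveal, and participation forbids it. The main difficulty is that participation controls only the \emph{total} probability of the bottom part of a ranking. A rule might keep a reserve on useless alternatives there and later transfer it to the compromise. We design a random electorate in which no such reserve can be accumulated.

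We complement the lower bound with two rules. The first satisfies participation and is $O(m^{1/3}\log^3 m)$-proportionally fair. So the price of participation is $m^{\Theta(1)}$, and it is polynomially smaller than that of strategyproofness. We do not determine the exact exponent. The second attains the optimal $O(\log m)$ under \emph{weak participation}, which only rules out abstentions that produce a stochastically dominating outcome. Table~\ref{tbl:results} summarizes the bounds.

\subsection{Related Work}

\citet{Mou88} proved that, with at least four alternatives, every Condorcet-consistent rule suffers from the no-show paradox. \citet{BGP17} sharpened this result and extended it to probabilistic rules. These arguments start from profiles in which an axiom dictates the entire outcome, which approximate fairness does not do. \citet{BBH15} developed participation axioms for lotteries. In their terminology, our participation is \emph{strong SD-participation} and our weak participation is \emph{SD-participation}. \citet{BBH19} related participation to welfare maximization.

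For known utilities, the Nash welfare maximizer lies in the core \citep{FGM16} and has strong participation properties \citep{ABM19,BBG+22}. For approval ballots, \citet{ALL+24} trade exact fairness for other axioms, including population consistency, and \citet{BDLM24} study abstention in committee elections. For rankings, the closest work is that of \citet{EKPS24}. Their lower bound for strategyproof rules uses a characterization of those rules due to \citet{Bar78}, and we have no comparable characterization for participation. To our knowledge, the best previous bounds for rules satisfying participation were their unconditional $\Omega(\log m)$ lower bound and their $O(\sqrt{m\log m})$ analysis of the harmonic rule.

Stable lotteries were introduced by \citet{CJMW20}. \citet{CLR+25} generalized them using activation functions, and the resulting $g$-stable lotteries have since been applied to metric distortion \citep{CFH+26}; see also the ordinal Lindahl equilibria of \citet{SN26}. Our rule for weak participation is built from a $g$-stable lottery, and our contribution there is its analysis.

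Our lower bounds borrow several ideas. Averaging a rule over renamings is standard \citep[e.g.,][]{FM14}. Hiding the useful part of a covering problem among well-connected decoys is in the spirit of the locality lower bounds of \citet{KMW16}. Our use of a Beta-like prior resembles fingerprinting arguments in differential privacy \citep{SU17}, and the shifting of exponential variables is familiar from the analysis of follow-the-perturbed-leader \citep{KV05}.

\section{Preliminaries}

Write $[t]=\{1,\dots,t\}$, with $[0]=\emptyset$. For a distribution $\xx\in\Delta(A)$ and $B\subseteq A$, let $\xx(B)=\sum_{a\in B}\xx(a)$.

\paragraph{Voting.} There is a set $A$ of $m$ alternatives. An electorate is a finite nonempty set $N\subseteq\mathbb N$ of $n$ agents. Agent $i$ has a ranking, given as a bijection $\sigma_i:A\to[m]$ in which rank $1$ is best. We call $h_i(a)=\{b:\sigma_i(b)\le\sigma_i(a)\}$ a \emph{prefix} of her ranking. A \emph{voting rule} $f$ maps every profile $\profile=(\sigma_i)_{i\in N}$, for every electorate, to a distribution in $\Delta(A)$. It is \emph{ex post efficient} if it gives probability $0$ to $b$ whenever some alternative is ranked above $b$ by all agents.

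\paragraph{Utilities.} A function $u_i:A\to\mathbb R_{\ge0}$, not identically zero, is \emph{consistent} with $\sigma_i$ if it is weakly decreasing along the ranking. We put $u_i(\xx)=\sum_a\xx(a)u_i(a)$.

\subsection{Proportional Fairness, Nash Welfare, and the Core}

We use the measures of \citet{EKPS24}.

\begin{definition}[Fairness Measures]
The distortions of $f$ with respect to proportional fairness and the Nash welfare are
\[
\D^{\PF}_m(f)=\sup\ \frac1n\sum_{i\in N}\frac{u_i(\yy)}{u_i(f(\profile))},
\qquad
\D^{\NW}_m(f)=\sup\ \Big(\prod_{i\in N}\frac{u_i(\yy)}{u_i(f(\profile))}\Big)^{1/n},
\]
where the suprema range over profiles, consistent utilities, and $\yy\in\Delta(A)$. The rule is in the \emph{universal $\alpha$-core} if there are no profile, consistent utilities, coalition $S\subseteq N$, and $\yy\in\Delta(A)$ such that $\frac{|S|}{n}u_i(\yy)\ge\alpha\,u_i(f(\profile))$ for all $i\in S$, strictly for at least one.
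\end{definition}

\citet[Section~2.4]{EKPS24} show that $\D^{\NW}_m(f)\le\D^{\PF}_m(f)$ and that $f$ is in the universal $\D^{\PF}_m(f)$-core. By their Lemma~4.1,
\begin{equation}\label{eq:pf}
\D^{\PF}_m(f)=\sup_{\profile}\ \max_{a\in A}\ \frac1n\sum_{i\in N}\frac{1}{f(\profile)(h_i(a))}.
\end{equation}

\subsection{Participation}

For a profile with at least two agents, let $\profile_{-i}$ be the profile without agent $i$.

\begin{definition}[Participation]
Let $\delta\ge0$. A rule $f$ satisfies \emph{$\delta$-participation} if
\[
f(\profile)(h_i(a))\ \ge\ f(\profile_{-i})(h_i(a))-\delta
\]
for all profiles $\profile$ with at least two agents, all $i\in N$, and all $a\in A$. It satisfies \emph{participation} if this holds with $\delta=0$. It satisfies \emph{weak participation} if, whenever $f(\profile_{-i})\ne f(\profile)$, some prefix of $\sigma_i$ has strictly higher probability under $f(\profile)$.
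\end{definition}

Consistent utility functions are nonnegative combinations of indicators of prefixes. Hence $\delta$-participation says exactly that no agent with consistent utilities in $[0,1]$ can gain more than $\delta$ by abstaining. Equivalently, her arrival increases the probability of any set of her lowest-ranked alternatives by at most $\delta$.

\section{Upper Bounds}

\subsection{Participation}

Our first rule combines two kinds of components. In the first, a random agent nominates one of her favorite alternatives. In the second, a small random jury applies the Borda count to a random shortlist. The size of the jury cannot simply be fixed, since a newcomer would then displace somebody who might have served her well. We let each agent draw a level of seniority instead.

\begin{definition}[Jury Rule]
For a positive integer $d$, define two components.
\begin{itemize}
\item $\mathrm{Top}_d$ selects a uniformly random agent, and then one of her top $\min(d,m)$ alternatives uniformly at random.
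\item $\mathrm{Jury}_d$ shortlists each alternative independently with probability $1/d$. Each agent independently draws level $k\ge1$ with probability $2^{-k}$. Alternatives are ordered as follows, and the first one is selected. Shortlisted alternatives precede the others. Subject to this, two alternatives are compared at the highest level whose agents give them different sums of ranks, and the smaller sum comes first. Remaining ties are broken by a uniformly random order.
\end{itemize}
The \emph{Jury Rule} $f_{\mathrm J}$ is the uniform mixture of $\mathrm{Top}_d$ and $\mathrm{Jury}_d$ over all $d\in\{1,2,4,\dots\}$ with $d\le4m$.
\end{definition}

\begin{theorem}\label{thm:upper}
The Jury Rule satisfies participation, and $\D^{\PF}_m(f_{\mathrm J})=O(m^{1/3}\log^3m)$.
\end{theorem}

\begin{proof}
It suffices to verify participation for each component. $\mathrm{Top}_d$ averages one distribution per agent, and an agent's own distribution gives each of her prefixes at least as much probability as anybody else's. For $\mathrm{Jury}_d$, fix all random choices and let $a$ be the winner without agent $i$. If she ranks $b$ below $a$, her arrival adds more to the rank sum of $b$ than to that of $a$ at her level and changes nothing else. So $b$ cannot become the winner.

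For the fairness bound, let $\xx=f_{\mathrm J}(\profile)$, let $\ell=O(\log m)$ be the number of components, and fix $a\in A$. Partition the agents according to the powers of two $r$ and $t$ for which
\[
r/2<\sigma_i(a)\le r
\qquad\text{and}\qquad
t/2<\xx(h_i(a))\le t.
\]
One component is the uniform distribution, so every nonempty class satisfies
\begin{equation}\label{eq:u1}
t\ge\frac{r}{2\ell m}.
\end{equation}
In particular, there are $O(\log^2m)$ classes. A class $S$ with $|S|=\beta n$ contributes at most $2\beta/t$ to \eqref{eq:pf}, so it is enough to show that $\beta/t=O(\ell m^{1/3})$. If $|S|=1$, this follows from $\mathrm{Top}_1$, which gives $t\ge1/(\ell n)$.

Suppose $|S|\ge2$. For distinct $i,j\in S$, let $I_{ij}\ge1$ be the number of alternatives in $h_i(a)$ that have rank at most $2r$ for $j$. Let $I$ be the average of these numbers. Averaging the contribution of $\mathrm{Top}_{2r}$ to $\xx(h_i(a))$ over $i\in S$ gives
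\begin{equation}\label{eq:u2}
t\ge\frac{(|S|-1)I}{2r\ell n}\ge\frac{\beta I}{4r\ell}.
\end{equation}

Choose $k$ with $n\le2^{k-1}<2n$. The probability that $i$ and $j$ draw level $k$ and all others draw lower levels is $4^{-k}(1-2^{1-k})^{n-2}\ge1/(16en^2)$. In this event, $a$ wins if it is shortlisted and no \emph{rival} is, where $b\ne a$ is a rival if $\sigma_i(b)+\sigma_j(b)\le\sigma_i(a)+\sigma_j(a)$. A rival is above $a$ for one of the two agents and has rank at most $2r$ for the other, so there are at most $I_{ij}+I_{ji}$ rivals. Take the power of two $d$ with $I_{ij}+I_{ji}\le d<2(I_{ij}+I_{ji})$. The shortlist of $\mathrm{Jury}_d$ is favorable with probability at least $\frac1d(1-\frac1d)^d\ge\frac1{4d}$. The events for different pairs are disjoint, so by convexity of $z\mapsto1/z$,
\begin{equation}\label{eq:u3}
t\ge\xx(a)\ge\frac1\ell\sum_{\{i,j\}\subseteq S}\frac{1}{16en^2}\cdot\frac{1}{8(I_{ij}+I_{ji})}=\Omega\Big(\frac{\beta^2}{\ell I}\Big).
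\end{equation}
Multiplying \eqref{eq:u1}, \eqref{eq:u2}, and \eqref{eq:u3} yields $t^3=\Omega(\beta^3/(\ell^3m))$, as required.
\end{proof}

\subsection{Weak Participation}

The next result shows that the lower bounds of Section~\ref{sec:lower} do not extend to weak participation. The rule mixes the uniform distribution with a $g$-stable lottery \citep{CLR+25,CFH+26}.

\begin{theorem}\label{thm:weak}
Some rule $f$ satisfies weak participation and has $\D^{\PF}_m(f)\le2\ln(m+1)$.
\end{theorem}

\begin{proof}
Let $g(t)=1/(t+1/m)$ and $\Lambda=\int_0^1g=\ln(m+1)$. Given an agent $i$ and a distribution $\xx$, let $X(r)$ be the probability of her top $r$ alternatives, interpolated linearly to $[0,m]$. Define $Y$ from $\yy$ in the same way. The function
\[
u_i^{\xx}(a)=\int_{\sigma_i(a)-1}^{\sigma_i(a)}g(X(s))\,ds
\]
is consistent with $\sigma_i$. It satisfies $u_i^{\xx}(\yy)=\int g(X)\,dY$ and $u_i^{\xx}(\xx)=\Lambda$. Since $X-Y$ vanishes at both ends, integration by parts gives $u_i^{\yy}(\xx)-\Lambda=\int g(Y)\,d(X-Y)=-\int g'(Y)(X-Y)\,dY$. By convexity of $g$,
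\begin{equation}\label{eq:bregman}
u_i^{\xx}(\yy)+u_i^{\yy}(\xx)-2\Lambda=\int\big(g(X)-g(Y)-g'(Y)(X-Y)\big)\,dY\ge0.
\end{equation}

By Kakutani's fixed-point theorem, each profile admits a distribution $\xx$ supported on maximizers of $\sum_iu_i^{\xx}(\cdot)$. It satisfies $\sum_iu_i^{\xx}(\yy)\le n\Lambda$ for all $\yy$. Choose one such $\xx$ for every profile, and let $f$ return the average $\zz$ of $\xx$ and the uniform distribution. Then $1/\zz(h_i(a))\le2g(\xx(h_i(a)))\le2u_i^{\xx}(a)$, and \eqref{eq:pf} gives $\D^{\PF}_m(f)\le2\Lambda$.

Now let $\xx$ and $\yy$ be the distributions chosen for $\profile$ and $\profile_{-i}$. We have $\sum_{j\ne i}u_j^{\yy}(\xx)\le(n-1)\Lambda$, so \eqref{eq:bregman} gives $\sum_{j\ne i}u_j^{\xx}(\yy)\ge(n-1)\Lambda$. Therefore $u_i^{\xx}(\yy)\le\Lambda=u_i^{\xx}(\xx)$. Suppose that every prefix of $\sigma_i$ is at least as likely under $\yy$ as under $\xx$. By summation by parts, the two probabilities must agree for each prefix after which $u_i^{\xx}$ strictly drops. It strictly drops between any alternative in the support of $\xx$ and each of its neighbors in the ranking. Hence $\yy$ agrees with $\xx$ on that support, and so $\yy=\xx$.
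\end{proof}

\section{Lower Bounds}\label{sec:lower}

Our two constructions follow the same template. Alternatives are grouped into \emph{issues}, and one alternative of each issue is \emph{flagged}. Let $R$ be the set of flagged alternatives. Each agent $i$ is a \emph{member} of some issues. She \emph{approves} a set $T_i$ of alternatives from her own issues and ranks them at the top. She \emph{vetoes} the set $B_i\subseteq R$ of flagged alternatives of all other issues and ranks them at the bottom.

Issues are \emph{public} or \emph{private}, and a private issue has at most one member. There are two kinds of agents. A \emph{hub} may belong to many public issues and approves no flagged alternative. A \emph{partisan} belongs to exactly one public issue $j$ and approves its flagged alternative $a_j$. The partisans of $j$ form the \emph{group} $G_j$. Private issues serve to disguise partisans as hubs. We will show that fairness to the partisans needs substantial probability on $R$, which participation does not allow.

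\paragraph{Symmetrization.} We describe ballots as weak orders and extend $f$ to them as follows. Break each agent's ties independently and uniformly at random. Give the agents distinct uniformly random names from a fixed finite pool, and rename the alternatives by a uniformly random permutation. Apply $f$, undo the renaming, and let $\bar f$ be the expected outcome. Then $\bar f$ is anonymous and neutral: it ignores the identities of agents and commutes with permutations of alternatives. If $f$ satisfies $\delta$-participation, then using the same random choices with and without agent $i$ shows that
\begin{equation}\label{eq:part}
\text{adding agent $i$ to a nonempty electorate increases $\bar f(\cdot)(B_i)$ by at most $\delta$.}
\end{equation}

We also use the following elementary fact twice.

\begin{lemma}\label{lem:subadd}
Let $\phi$ be a real function on the nonempty subsets of a finite set, and let $\delta\ge0$. Suppose that $(k-1)\phi(Q)\le\sum_{v\in Q}\phi(Q\setminus\{v\})+k\delta$ whenever $|Q|=k\ge2$. Then every $Q$ with $|Q|=k\ge1$ satisfies
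\[
\phi(Q)\le\sum_{v\in Q}\phi(\{v\})+k(k-1)\delta.
\]
\end{lemma}

\begin{proof}
By induction on $k$, we have $(k-1)\phi(Q)\le(k-1)\sum_{v\in Q}\phi(\{v\})+k\big((k-1)(k-2)+1\big)\delta$. For $k\ge2$, the last term is at most $k(k-1)^2\delta$.
\end{proof}

\subsection{Ex Post Efficient Rules}

\begin{theorem}\label{thm:efficient}
Let $f$ be ex post efficient and satisfy participation. Then $\D^{\PF}_m(f)=\Omega(m^{1/8})$, and if $f$ is in the universal $\alpha$-core, then $\alpha=\Omega(m^{1/8})$.
\end{theorem}

\begin{proof}
Let $q$ be the largest power of two with $2q^8\le m$, and assume $q\ge4$. Identify each $s\in\F_{q^2}$ with a pair $(s_1,s_2)\in\F_q^2$, which we call a \emph{seat}.

\paragraph{The election.} The public issues are the $q^3$ lines $\{(s,\kappa s+c):s\in\F_{q^2}\}$ with $\kappa\in\F_q$ and $c\in\F_{q^2}$. The hubs are the $q^4-q^3$ points $(s,w)\in\F_{q^2}^2$ with $s_2\ne0$. Such a hub occupies seat $s$ in each of the $q$ public issues that contain it. Two hubs share at most one issue. In each public issue, the $q$ seats with $s_2=0$ are occupied by partisans, so there are $q^4$ partisans in all.

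Each public issue has $q^4$ alternatives, one for each polynomial $P$ of degree at most $3$ over $\F_q$. The zero polynomial is flagged. The member in seat $s$ approves the $q^3$ polynomials with $P(s_1)=s_2$. Each partisan also belongs to $q-1$ private issues, each consisting of $q^3$ alternatives that she approves and one flagged alternative that she does not. Finally, there is a separator alternative $z$. This uses at most $2q^8$ alternatives, and we add others to reach $m$. Agent $i$ has the four indifference classes
\[
T_i\ \succ\ \{z\}\ \succ\ A\setminus(T_i\cup\{z\}\cup B_i)\ \succ\ B_i.
\]
For a set $V$ of agents, let $\xx_V$ be the outcome of $\bar f$. A flagged alternative that nobody in $V$ approves is dominated by $z$, so it has probability $0$ under $\xx_V$.

\paragraph{One group.} Let $V$ consist of the $q^2$ members of the public issue $j$. Each of them has $q-1$ further issues, none shared within $V$. Each such issue contains $q^3$ alternatives that she alone approves and one that she alone does not veto. Every other alternative outside $j$ is treated alike by all of $V$. Hence, for any polynomial $P$ of degree at most $3$, the permutation $(s_1,s_2)\mapsto(s_1,s_2+P(s_1))$ of the seats extends to a symmetry of the election that sends $a_j$ to $P$. It follows that $\xx_V(a_j)\le q^{-4}$.

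Now add the remaining hubs one by one. Each vetoes $a_j$, and all other flagged alternatives have probability $0$ throughout. By \eqref{eq:part}, $R$ has probability at most $q^{-4}$ when the electorate consists of all hubs and $G_j$.

\paragraph{All groups.} For a nonempty set $J$ of public issues, let $\xx^J$ be the outcome for all hubs together with the groups of $J$, and let $\phi(J)=\xx^J(R)$. Flagged alternatives of private issues always have probability $0$. So adding the members of $G_j$ one at a time does not increase the probability of $R\setminus\{a_j\}$. For $|J|\ge2$ and $j\in J$, this gives $\phi(J)-\xx^J(a_j)\le\phi(J\setminus\{j\})$. We sum over $j\in J$ and apply Lemma~\ref{lem:subadd} with $\delta=0$ to obtain $\phi(J)\le|J|q^{-4}\le1/q$.

\paragraph{Fairness.} For some tie-breaking and renaming of the full election, $f$ therefore returns a distribution $\xx$ with $\xx(R)\le1/q$. Give each partisan utility $1$ for her approved alternatives and $0$ for the rest. A flagged alternative is approved by at most $q$ partisans. Any other alternative is approved by at most $3$, because a nonzero polynomial of degree at most $3$ has at most $3$ roots. So the average utility of a partisan is at most $4q^{-4}$, and at least half of them have utility at most $8q^{-4}$. These agents make up more than a quarter of the electorate, and the uniform distribution over the $a_j$ gives each of them $q^{-3}$. Thus $f$ is not in the universal $(q/32)$-core, which also implies $\D^{\PF}_m(f)>q/32$.
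\end{proof}

\subsection{Arbitrary Rules}

The preceding proof needs flagged alternatives without supporters to have probability $0$. An arbitrary rule may keep probability on them and release it when needed. Our main theorem shows that this does not avoid a polynomial loss.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds for all sufficiently large $m$ and all $\alpha$ with $\ln m\le\alpha\le m^{1/C}$. If $f$ satisfies $\alpha^{-C}$-participation on profiles with at most $\alpha^C$ agents, then
\[
\D^{\PF}_m(f)\ge\D^{\NW}_m(f)>\alpha,
\]
and $f$ is not in the universal $\alpha$-core. In particular, every rule satisfying participation loses a factor of at least $m^{1/C}$ on all three measures.
\end{theorem}

We set
\[
q=\lceil50\alpha\rceil,\qquad H=q^{21},\qquad \lambda_0=q^{-16},\qquad \delta=\alpha^{-C}.
\]
As $m$ is large, so is $q$, and $q\le\alpha^2$. We write $X\lesssim Y$ if $X\le q^cY$ for an absolute constant $c$ that does not depend on $C$.

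\paragraph{Agents and issues.} There are $H$ public issues and $H$ hubs, both indexed by $[H]$. Each public issue $j$ has a group $G_j$ of $q^2$ partisans. For every $j\in[H]$ and every hub or partisan $i$, there is a private issue $(j,i)$. Agent $i$ has a set $J_i\subseteq[H]$. She belongs to the public issues in $J_i$ and to the private issues $(j,i)$ with $j\notin J_i$, and hence to exactly $H$ issues. A partisan in $G_j$ has $J_i=\{j\}$.

The total number of issues is some $K\le q^{45}$. Each has one flagged alternative and $L=\lfloor m/K\rfloor-1$ \emph{ordinary} ones. Leftover alternatives belong to no issue. For large $C$,
\begin{equation}\label{eq:eps}
\epsilon:=\delta+1/L\le q^{47-C/2}.
\end{equation}

\paragraph{Memberships of hubs.} Each public issue $j$ independently draws a rate $\lambda_j\in(0,1)$ from the density
\[
\pi(\lambda)\ \propto\ (\lambda+\lambda_0)^{-5}(1-\lambda)^{1/H-1}.
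\]
Each hub then joins $j$ independently with probability $\lambda_j$. Let $N_j$ be the set of hubs that do.

On $[0,\frac12]$, the second factor of the density lies in $[1,2]$. On $[\frac12,1]$, the product integrates to at most $32H=O(\lambda_0^{-2})$. So the normalizing constant is $\Theta(\lambda_0^{-4})$, and
\begin{equation}\label{eq:prior}
\inf\pi=\Omega(\lambda_0^4),\qquad \sup_{[0,1/2]}\pi=O(1/\lambda_0),\qquad \E[\lambda_j^2]=O(\lambda_0^2).
\end{equation}

\paragraph{Ballots.} Each ordinary alternative independently draws a \emph{popularity} uniformly from $[0,1/q]$. Each member of its issue approves it independently with that probability. Partisans in $G_j$ also approve $a_j$. Agent $i$ has the three classes
\[
T_i\ \succ\ A\setminus(T_i\cup B_i)\ \succ\ B_i.
\]
Every election also contains one extra agent who is completely indifferent, so that electorates are never empty.

For a set $V$ of hubs and partisans, let $\xx_V$ be the outcome of $\bar f$ for $V$ and the extra agent, averaged over the popularities and approvals. Thus $\xx_V$ is a function of $(J_i)_{i\in V}$. By \eqref{eq:part},
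\begin{equation}\label{eq:P}
\xx_V(B_i)\le\xx_{V\setminus\{i\}}(B_i)+\delta\qquad\text{for all $i\in V$.}
\end{equation}
Permuting the hubs together with their private issues is a symmetry of the construction that preserves $R$. In the next two lemmas, expectations are over the memberships of the hubs.

\medskip
The first lemma replaces ex post efficiency. The density $\pi$ is chosen so that, once an alternative has been vetoed, the next hub is barely more likely to veto it than a random earlier hub was. A rule therefore cannot build up a reserve by anticipating vetoes.

\begin{lemma}\label{lem:reserve}
Let $0\le n\le H$, and let $Q$ be a fixed set of at most one partisan. Then $\E[\xx_{[n]\cup Q}(R)]\lesssim\epsilon$.
\end{lemma}

\begin{proof}
Write $\xx^n=\xx_{[n]\cup Q}$. For $b\in R$, let $w_n(b)$ be the number of hubs in $[n]$ who veto $b$. Let $Z_n=\{b\in R:w_n(b)=0\}$ and $\zeta=\max_{0\le n\le H}\E[\xx^n(Z_n)]$. We first show that
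\begin{equation}\label{eq:source}
\E[\xx^n(R)]\lesssim\zeta+\delta\qquad\text{for all $0\le n\le H$.}
\end{equation}

\paragraph{Predicting the next veto.} Let $1\le n<H$ and $\rho_n=(1+\frac1H)\,n/\max(1,n-4)$. We claim that whenever $w=w_n(b)\ge1$,
\begin{equation}\label{eq:predict}
\Pr[b\in B_{n+1}\mid J_1,\dots,J_n]\le\rho_n\cdot\frac wn.
\end{equation}
Let $t=n-w$. If $t\le4$, the right-hand side is at least $1$. If $t\ge5$, then $b=a_j$ for a public issue $j$. The posterior density of $\lambda_j$ is proportional to
\[
\lambda^{t-5}(1-\lambda)^{w+1/H-1}\cdot\Big(\frac{\lambda}{\lambda+\lambda_0}\Big)^5,
\]
which is the $\mathrm{Beta}(t-4,w+1/H)$ density multiplied by an increasing function. So the posterior mean of $1-\lambda_j$ is at most its mean under this Beta distribution, namely $\frac{w+1/H}{n-4+1/H}\le(1+\frac1H)\frac{w}{n-4}$. This proves \eqref{eq:predict}.

\paragraph{Growth of the reserve.} For $n\ge1$, let $c_n=\E[\xx^n(B_n)]$. The hubs are exchangeable, so
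\[
c_n=\E\Big[\sum_{b\in R}\xx^n(b)\,\frac{w_n(b)}{n}\Big].
\]
By \eqref{eq:P}, we have $c_{n+1}\le\E[\xx^n(B_{n+1})]+\delta$. Since $\xx^n$ depends only on $J_1,\dots,J_n$, we can apply \eqref{eq:predict} to the alternatives outside $Z_n$ and obtain $c_{n+1}\le\rho_nc_n+\zeta+\delta$. Also $c_1\le\zeta+\delta$, because $Z_0=R$. The factors $\rho_n$ are at least $1$ and their product is at most $eH^4$. Hence $c_n\le eH^5(\zeta+\delta)$. Now \eqref{eq:source} follows from $\E[\xx^n(R)]\le nc_n+\zeta$, the case $n=0$ being immediate.

\paragraph{Alternatives that no hub vetoes.} It remains to show $\zeta\lesssim\epsilon$. Call an alternative \emph{unmentioned} if no present agent approves or vetoes it. The $L$ ordinary alternatives of a private issue of an absent partisan are always unmentioned. So by neutrality, every unmentioned alternative has probability at most $1/L$. If $Q=\emptyset$, all of $Z_n$ is unmentioned and $\zeta\le K/L$. This proves the lemma for $Q=\emptyset$.

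Let $Q=\{v\}$ with $v\in G_j$. Each element of $Z_n$ is unmentioned, or lies in $B_v$, or equals $a_j$. By \eqref{eq:P} and the case just proved, $\E[\xx^n(B_v)]\le\E[\xx_{[n]}(R)]+\delta\lesssim\epsilon$. If $a_j\in Z_n$, then every present agent is indifferent between $a_j$ and the alternatives that $v$ approves in a fixed one of her private issues. Their number $X$ is binomial with parameters $L$ and $1/(2q)$. Averaging over the approvals gives $\xx^n(a_j)\le\E_X[1/(1+X)]\le2q/L$. Thus $\zeta\lesssim\epsilon$ in this case too.
\end{proof}

The second lemma shows that, when only one group is present, the hubs outside its issue can add almost nothing to the probability of $R$.

\begin{lemma}\label{lem:outsiders}
For each public issue $j$, there is a function $W_j\ge0$ of the hubs' memberships such that $\E[W_j]\lesssim\epsilon$ and, for all nonempty $Q\subseteq G_j$,
\[
\xx_{[H]\cup Q}(R)\le\xx_{N_j\cup Q}(a_j)+W_j.
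\]
\end{lemma}

\begin{proof}
For $0\le i\le H$, let $V_i=N_j\cup[i]$ and $\phi_i(Q)=\xx_{V_i\cup Q}(R\setminus\{a_j\})$. If $i\ge1$ and $V_i\ne V_{i-1}$, then hub $i$ vetoes $a_j$. In that case \eqref{eq:P} gives
\[
\xx_{V_i\cup Q}(a_j)\le\xx_{V_{i-1}\cup Q}(B_i)+\delta\le\xx_{V_{i-1}\cup Q}(a_j)+\phi_{i-1}(Q)+\delta.
\]
Summing over $i$, we get
\[
\xx_{[H]\cup Q}(R)\le\xx_{N_j\cup Q}(a_j)+\sum_{i=0}^H\phi_i(Q)+H\delta.
\]

For $v\in G_j$, let $F_v$ be the set of flagged alternatives of the private issues to which she belongs. These sets are disjoint, and $B_v=R\setminus(\{a_j\}\cup F_v)$. If $|Q|\ge2$ and $v\in Q$, then \eqref{eq:P} gives $\phi_i(Q)-\xx_{V_i\cup Q}(F_v)\le\phi_i(Q\setminus\{v\})+\delta$. Summing over $v\in Q$ yields the hypothesis of Lemma~\ref{lem:subadd}. So the claimed inequality holds with
\[
W_j=H\delta+\sum_{i=0}^H\Big(q^4\delta+\sum_{v\in G_j}\xx_{V_i\cup\{v\}}(R)\Big).
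\]

To bound the expectation of a term, condition on $N_j$, and put $n=|V_i|$ and $t=|N_j|$. Memberships in the other issues are independent of $N_j$ and exchangeable across hubs. Therefore
\[
\E\big[\xx_{V_i\cup\{v\}}(R)\bigm|N_j\big]=\E\big[\xx_{[n]\cup\{v\}}(R)\bigm||N_j\cap[n]|=t\big],
\]
where $n$ and $t$ are constants on the right-hand side. The conditioning event there has probability
\[
\int_0^1\binom nt\lambda^t(1-\lambda)^{n-t}\pi(\lambda)\,d\lambda\ \ge\ \frac{\inf\pi}{n+1}.
\]
By \eqref{eq:prior}, the reciprocal of this probability is $\lesssim1$. Lemma~\ref{lem:reserve} now bounds the conditional expectation by $\lesssim\epsilon$.
\end{proof}

Call a public issue $j$ \emph{good} if $|N_j|\ge q^4$ and no two hubs in $N_j$ share another issue. Among the members of a good issue, the rule cannot tell partisans from hubs.

\begin{lemma}\label{lem:hidden}
Each public issue is good with probability $1-O(1/q)$. If $j$ is good, then $\xx_{N_j\cup Q}(a_j)\lesssim\epsilon$ for all $Q\subseteq G_j$.
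\end{lemma}

\begin{proof}
By \eqref{eq:prior}, we have $\lambda_j\ge2\lambda_0/q$ with probability $1-O(1/q)$. For such a rate, $|N_j|$ is binomial with mean at least $2q^4$, and Chebyshev's inequality gives $|N_j|\ge q^4$ with probability $1-O(q^{-4})$. The probability that some two hubs share both $j$ and another public issue is at most $H^3(\E[\lambda_j^2])^2=O(1/q)$.

Let $j$ be good, and put $V=N_j\cup Q$, $t=|V|$, and $k=|Q|$. Each agent in $V$ belongs to $j$ and to exactly $H-1$ further issues, none shared within $V$. Hubs and partisans generate their ballots on those issues by the same process. The same is true for the ordinary alternatives of $j$. Issues with no member in $V$ are treated alike by all of $V$. Hence, apart from the position of $a_j$, the distribution of the ballots is invariant under permuting $V$ and permuting the unshared issues accordingly.

For $T\subseteq V$, let $\psi(T)$ be the expected probability of $a_j$ if the agents in $T$ approve it, the others in $V$ put it in their middle class, and nothing else is changed. By the invariance just described, $\psi(T)$ depends only on $|T|$. Suppose that $T$ is drawn independently, in the same way as the set of approvers of an ordinary alternative of $j$. Then all $L+1$ alternatives of $j$ are exchangeable, so $\E_T[\psi(T)]\le1/L$. Moreover,
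\[
\Pr[|T|=k]=q\int_0^{1/q}\binom tk y^k(1-y)^{t-k}\,dy=\frac{q}{t+1}\Pr[Y\le1/q],
\]
where $Y\sim\mathrm{Beta}(k+1,t-k+1)$. Since $k\le q^2$ and $t\ge q^4$, the mean $\frac{k+1}{t+2}$ of $Y$ is at most $\frac1{2q}$. By Markov's inequality, $\Pr[Y\le1/q]\ge\frac12$. We conclude that $\xx_V(a_j)=\psi(Q)\le(t+1)/L\lesssim\epsilon$.
\end{proof}

By Lemmas~\ref{lem:reserve}--\ref{lem:hidden} and Markov's inequality, there are memberships for which the number $\gamma$ of good issues is at least $H/2$ and $\xx_{[H]}(R)+\sum_jW_j\lesssim\epsilon$. We fix such memberships from now on. Let $U$ be the union of the groups of the good issues. The lemmas provide a number $\eta\lesssim\epsilon$ such that
\begin{equation}\label{eq:onegroup}
\xx_{[H]\cup Q}(R)\le\eta\qquad\text{for every $Q\subseteq U$ that meets at most one group.}
\end{equation}

It remains to pass from one group to all of them. Removing the groups in turn could lose a constant factor or more for each, because partisans in the same group veto different sets. We instead remove all partisans in a random order that tends to leave a single group for last.

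\begin{lemma}\label{lem:clocks}
If $C$ is large enough, then $\xx_{[H]\cup U}(R)\le q^{-2}$.
\end{lemma}

\begin{proof}
Write $\yy_Q=\xx_{[H]\cup Q}$. Partition $R$ into \emph{cells}: a cell $\{a_j\}$ for each good $j$, a cell $F_v$ for each $v\in U$, and one cell for the rest. A partisan $v\in G_j$ vetoes all cells except $\{a_j\}$ and $F_v$, which we call hers. Give each cell $c$ an independent exponential variable $\xi_c$ with mean $1$, and let $\tau_v$ be the sum of the variables of $v$'s two cells. For $\tau\ge0$, define
\[
U_\tau=\{v\in U:\tau_v>\tau\},\qquad\Phi(\tau)=\E[\yy_{U_\tau}(R)].
\]
We need to bound $\Phi(0)$.

Fix $\theta>0$, and let $X=U_\tau\setminus U_{\tau+\theta}$. For a cell $c$, let $U^c$ be the set that $U_{\tau+\theta}$ would be if $\xi_c$ were increased by $\theta$. Equivalently, $U^c$ is obtained from $U_\tau$ by removing the members of $X$ who veto $c$. The density of $\xi_c+\theta$ is everywhere at most $e^\theta$ times that of $\xi_c$, so
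\begin{equation}\label{eq:shift}
\sum_c\E[\yy_{U^c}(c)]\le e^\theta\sum_c\E[\yy_{U_{\tau+\theta}}(c)]=e^\theta\Phi(\tau+\theta).
\end{equation}
If $X=\emptyset$, then $U^c=U_\tau$ for all $c$. If $X=\{v\}$, then $U^c=U_\tau$ for the two cells of $v$, and $U^c=U_\tau\setminus\{v\}$ for the cells that make up $B_v$. In both cases, \eqref{eq:P} gives
\[
\yy_{U_\tau}(R)\le\sum_c\yy_{U^c}(c)+\delta|X|.
\]
Conditional on the variables of the cells $\{a_j\}$, the times $\tau_v$ are independent and have densities at most $1$. Hence $\Pr[|X|\ge2]\le|U|^2\theta^2$. Together with \eqref{eq:shift}, this shows
\[
\Phi(\tau)\le e^\theta\Phi(\tau+\theta)+\delta\E|X|+|U|^2\theta^2.
\]
We iterate this inequality over a partition of $[0,\tau]$ into intervals of length $\theta$ and let $\theta\to0$. Each partisan is removed at most once, so $\Phi(0)\le e^\tau(\Phi(\tau)+\delta|U|)$.

Times of partisans in different groups are independent, and $\Pr[\tau_v>\tau]=(1+\tau)e^{-\tau}$. By \eqref{eq:onegroup} and a union bound over pairs of partisans in different groups,
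\[
\Phi(\tau)\le\eta+|U|^2(1+\tau)^2e^{-2\tau}.
\]
Taking $e^\tau=q^{50}$ and using $|U|\le q^{23}$, we obtain
\[
\Phi(0)\le q^{50}(\eta+q^{23}\delta)+q^{-4}(1+50\ln q)^2.
\]
The first term is $\lesssim\epsilon$. By \eqref{eq:eps}, it is at most $q^{-3}$ once the absolute constant $C$ is large enough. The second term is at most $q^{-3}$ for large $q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Every election used above has at most $q^{24}\le\alpha^C$ agents. Consider the one with all hubs, the partisans in $U$, and the extra agent. By Lemma~\ref{lem:clocks} and Markov's inequality, the distribution $\xx$ returned by $f$ satisfies $\xx(R)\le1/q$ with probability at least $1-1/q$ over the popularities, approvals, tie-breaking, and renaming.

Given its popularity, the number of partisans approving an ordinary alternative is binomial with mean at most $q$. By the Chernoff bound, it exceeds $6q$ with probability at most $2^{-6q}$. Since $m\le e^q$, there is a profile of rankings in which $\xx(R)\le1/q$ and no ordinary alternative is approved by more than $6q$ partisans. A flagged alternative is approved by at most $q^2$ partisans, and $|U|=\gamma q^2$. Hence
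\begin{equation}\label{eq:final}
\frac1{|U|}\sum_{v\in U}\xx(T_v)\le\frac{q^2\cdot\frac1q+6q}{\gamma q^2}=\frac{7}{\gamma q}.
\end{equation}

Give each partisan $v$ utility $1$ on $T_v$ and $0$ elsewhere, and give all other agents utility $1$ everywhere. Let $\yy$ be uniform over the flagged alternatives of the good issues. It gives every partisan utility $1/\gamma$. Partisans make up at least a $1-4/q^2$ fraction of the electorate. By \eqref{eq:final} and the AM-GM inequality,
\[
\D^{\NW}_m(f)\ge(q/7)^{1-4/q^2}\ge q/8>\alpha.
\]
For the core, let $S$ be the set of partisans with $\xx(T_v)\le14/(\gamma q)$. By \eqref{eq:final}, $S$ contains at least half of $U$, and hence at least a third of all agents. For each $v\in S$, we have $\frac{|S|}{n}u_v(\yy)\ge\frac1{3\gamma}>\alpha\cdot\frac{14}{\gamma q}\ge\alpha\,u_v(\xx)$. So $f$ is not in the universal $\alpha$-core.
\end{proof}

Taking $\alpha=\Theta(\log m)$ shows that every $O(\log m)$-proportionally fair rule has an election with $\operatorname{polylog}(m)$ agents in which some agent with $0/1$ utilities gains $1/\operatorname{polylog}(m)$ by abstaining. Note also that the ballots in the construction have at most three indifference classes. If we omit the tie-breaking step, the same proof applies to rules that receive such ballots directly.

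Finally, consider rules that return a lottery over committees $X\subseteq A$ of size $k$. Such a rule is \emph{$\alpha$-stable} if, for every profile and alternative $a$, the expected number of agents who rank $a$ above all of $X$ is at most $\alpha n/k$. \citet{CJMW20} proved that $1$-stable rules exist for every $k$. A committee rule satisfies \emph{participation for additive utilities} if an agent's arrival never lowers the expected number of committee members in any of her prefixes.

\begin{corollary}\label{cor:committees}
For all sufficiently large $m$, there is a committee size $k$ for which no $m^{1/C}$-stable rule satisfies participation for additive utilities.
\end{corollary}

\begin{proof}
Let $\alpha=m^{1/C}$ and $k=\lfloor Hq/28\rfloor$. Given a committee rule satisfying participation for additive utilities, the voting rule $\xx(a)=\Pr[a\in X]/k$ satisfies participation. On the profile of \eqref{eq:final}, a uniformly random partisan approves at most $7k/(\gamma q)\le\frac12$ committee members in expectation. So in some group $G_j$, the expected number of agents who approve no committee member is at least $q^2/2$. All these agents rank $a_j$ above all of $X$. On the other hand, $n=(1+o(1))\gamma q^2$ with $\gamma\le H$, and thus $\alpha n/k\le(28+o(1))\,\alpha q\cdot\gamma/H$.

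If $\gamma\le\frac34H$, this is at most $(0.42+o(1))q^2$, and stability fails. If $\gamma>\frac34H$, then $7k/(\gamma q)\le\frac13$, so the expected number above is in fact at least $\frac23q^2$. Since $\alpha n/k\le(0.56+o(1))q^2$, stability fails again.
\end{proof}

\section{Discussion}

With ranked ballots, the best approximation to proportional fairness, the Nash welfare, and the core rises from $\Theta(\log m)$ to $m^{\Theta(1)}$ once we insist that voting never hurts. This gives a negative answer, for one of the basic axioms of voting, to the closing question of \citet{EKPS24}. The answer is positive for weak participation.

The most immediate open problem is the exponent, which lies between a small positive constant and $1/3$. We do not know whether the bound of Theorem~\ref{thm:efficient} holds without efficiency. It would also be interesting to determine how small the gain from abstention can be made by a rule with polylogarithmic proportional fairness. Theorem~\ref{thm:main} does not exclude a gain of order $1/n$.

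Our constructions concern fairness and say nothing about utilitarian welfare. Is the optimal distortion of $O(\sqrt m)$ for unit-range utilities compatible with participation? Finally, the agents in our elections veto many alternatives. Is logarithmic proportional fairness possible if we only require that an agent's arrival never increases the probability of her single least-preferred alternative?

\end{document}
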